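# A Short Proof of Wilson's Theorem on Optimal Bounded Memory, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with $N\ge 3$ memory states must guess a binary state of the world from a stream of signals that stops each period with probability $\eta$. Wilson (2004) characterized the optimal memory for small $\eta$. The setting has finitely many signals, none conclusive, a unique strongest signal in each direction, and a prior that information can overturn. We give a short, self-contained proof of her characterization, in which two accounting identities replace the recursions and expansions of the original. Two clauses of the 2004 statement need qualification. Its claim that certain interior transitions are deterministic is false in general. We refute it with a four-state example, and prove it for all priors no stronger than one extreme signal and, for stronger priors, outside an explicit band of states. The initial state may also be either of two neighbors in a knife-edge case. All other clauses are proved in full.

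## 1 Introduction

People often hold on to a conclusion despite evidence against it, and they respond to striking news while overlooking the rest. Wilson (2004) showed that both habits can be optimal for a decision maker (DM) whose memory is finite. Her main result, Theorem 3, concerns a DM who expects a long stream of signals. He should arrange his memory states in a ladder, move one rung at a time, react only to the two most extreme signals, and rarely leave either end. The theorem also describes his interior transition probabilities, his initial state and his actions.

The hardest part concerns the interior probabilities. The original argument derives recursions for four families of normalized quantities and expands them in $\eta$. It then writes first-order conditions in three regimes and compares the resulting sums at successive randomizing states.

This paper avoids those computations. We attach to each move on the ladder its gain over staying put. The gain is nonnegative, and it is zero if the DM randomizes. The two gains at a state have a simple sum, and so do the two gains across a link between neighboring states. Comparing adjacent sums gives a single inequality, which both bounds the interior probabilities away from zero and shows that, under the stated conditions, they equal one. Adding up the sums shows that the exit probabilities at the ends have order $\sqrt\eta$.

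The argument also exposes an error. Part (iv) of the 2004 theorem says that, depending only on the signal distribution, all upward or all downward interior moves are deterministic. For the states between the initial state and the point where the action switches, its proof appeals to a similar argument without giving one. We show that the claim can fail at those states, and we prove it at all the others.

Several ingredients come from earlier work. The bound on the spread of beliefs, the limiting payoff and the rule that approaches it are due to Hellman and Cover (1970); Berg, Ordentlich and Shayevitz (2023) survey that literature. Lemma 1 is Wilson's incentive compatibility result, which adapts Piccione and Rubinstein (1997) and is extended by Hu (2023). We derive it from the standard performance-difference identity (see Kakade and Langford (2002)), which removes the need to count histories. Belief cutoffs, the merging of states with equal continuation values, and the $\sqrt\eta$ rate are also Wilson's (2004, 2014). Everything we use is proved below. Our contribution is the accounting argument of Section A.3 and the short route to it.

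Our comparisons refer to the 2004 text. We have not checked them against the main text of the revised journal version, Wilson (2014). As we recall it, that version allows a biased prior to produce interior randomization, so we claim no priority for the phenomenon.

Section 2 sets up the model. Section 3 states the characterization (Theorem 1) and the counterexample (Theorem 2). Section 4 concludes, and the appendix contains the proofs.

## 2 The Model

The state of the world is $S\in\{H,L\}$, and $H$ has prior probability $\pi\in(0,1)$. Each period, the process stops with probability $\eta\in(0,1)$. The DM then guesses $S$, earning 1 if he is right and 0 otherwise. If the process continues, he sees a signal $k\in\{1,\dots,K\}$, drawn independently given $S$ with probability $\mu_k^S>0$. The likelihood ratio $\xi_k=\mu_k^H/\mu_k^L$ is uniquely smallest at $k=1$ and uniquely largest at $k=K\geq 2$. Hence $\xi_1<1<\xi_K$.

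A *rule* $(g,\sigma,d)$ on the memory states $1,\dots,N$ has three parts. The DM starts in state $i$ with probability $g_i$. After signal $k$ he moves from $i$ to $j$ with probability $\sigma^k_{i,j}$. If stopped in $i$, he guesses $H$ with probability $d_i$. A rule is *optimal* if it maximizes the ex ante probability $\Pi$ of a correct guess.

We write

$$
q=\frac{\pi}{1-\pi},\qquad \gamma=\frac{\xi_K}{\xi_1},\qquad r=\gamma^{-\frac{N-1}{2}},\qquad m=\frac{\mu_1^H\mu_1^L}{\mu_K^H\mu_K^L},\qquad \varepsilon=\frac{\eta}{1-\eta}.
$$

### 2.1 Preliminaries

We work with pairs $z=(z^H,z^L)$. Juxtaposition of pairs is the coordinatewise product, and a dot is the inner product. The *odds* of a positive pair are $z^H/z^L$. The odds of a sum of positive pairs are the average of their odds, weighted by their $L$-coordinates.

Put $p=(\pi,1-\pi)$ and $D_i=(d_i,1-d_i)$. Let $x_i^S$ be the joint probability that the world is $S$ and the DM is stopped in state $i$. Let $v_i^S$ be his probability of guessing correctly, given $S$, if he starts in $i$. Then $\sum_i x_i=p$. Conditioning on the last step and on the first step gives, respectively,

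$$
\varepsilon(x_j-g_jp)=\sum_{i,k}\sigma^k_{i,j}\,\mu_kx_i-x_j, \tag{1}
$$

$$
\varepsilon(v_i-D_i)=\sum_{j,k}\sigma^k_{i,j}\,\mu_kv_j-v_i. \tag{2}
$$

The payoff is

$$
\Pi=\sum_i x_i\cdot D_i=\sum_i g_i\,p\cdot v_i. \tag{3}
$$

The matrix $(1+\varepsilon)I-P$ is invertible whenever $P$ is stochastic. So (1) and (2) have unique solutions, which are continuous in the rule, and an optimal rule exists by compactness.

Since every $\mu_k^S$ is positive, either $x_i=0$ or both coordinates of $x_i$ are positive. In the second case we call state $i$ *used* and write $\ell_i=x_i^H/x_i^L$ for the DM's posterior odds there. We label the used states $1,\dots,n$ so that $\ell_1\le\dots\le\ell_n$.

## 3 Optimal Memory Rules

Define

$$
i^*=\frac{N+1}{2}-\frac{\log\sqrt q}{\log\gamma},\qquad \iota=\frac{N-1}{2}+\frac{\log(\sqrt q/\xi_1)}{\log\gamma},\qquad i_0=\lceil\iota\rceil .
$$

The limiting beliefs, and the cutoffs between them, will turn out to be

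$$
\ell_i^*=\sqrt q\,\gamma^{\,i-\frac{N+1}{2}}=\gamma^{\,i-i^*},\qquad t_i=\xi_K\ell_i^*=\xi_1\ell^*_{i+1}=q\,\gamma^{\,i-\iota}. \tag{4}
$$

We assume $r^2<q<r^{-2}$, the condition under which information can overturn the prior. It places both $1$ and $q$ strictly between $\ell_1^*=r\sqrt q$ and $\ell_N^*=\sqrt q/r$. In particular, $1\le i_0\le N$.

### 3.1 The Optimum for Small $\eta$

**Theorem 1:** *Let $N\ge3$ and $r^2<q<r^{-2}$. There are constants $\eta^*,c,C>0$ such that, for $\eta<\eta^*$, every optimal rule uses all $N$ states and has the following properties.*

i. *$\sigma^k_{i,j}=0$ for every $k$ when $|i-j|\ge2$.*

ii. *For $i<N$, $\sigma^k_{i,i+1}>0$ iff $k=K$. For $i>1$, $\sigma^k_{i,i-1}>0$ iff $k=1$.*

iii. *Both $\sigma^K_{1,2}$ and $\sigma^1_{N,N-1}$ lie in $[c\sqrt\eta,\,C\sqrt\eta]$. Thus they vanish as $\eta\to0$, but more slowly than $\eta$.*

iv. *For $1<i<N$, both $\sigma^K_{i,i+1}$ and $\sigma^1_{i,i-1}$ are at least $c$. Moreover:*

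- *if $m\ge1$, then $\sigma^K_{i,i+1}=1$, except possibly when $q<\xi_1$ and $i_0\le i<i^*$;*
- *if $m\le1$, then $\sigma^1_{i,i-1}=1$, except possibly when $q>\xi_K$ and $i^*<i\le i_0$.*

v. *If $\iota$ is not an integer, then $g_{i_0}=1$. If it is, then $g_{i_0}+g_{i_0+1}=1$.*

vi. *$d_i=0$ for $i<i^*$, and $d_i=1$ for $i>i^*$.*

**Corollary:** *Under the same assumptions, optimal rules satisfy $\ell_i\to\ell_i^*$ and $\Pi\to\big(1-2r\sqrt{\pi(1-\pi)}\big)/(1-r^2)$ as $\eta\to0$.*

This is Wilson's Theorem 3, with the rate in (iii) made explicit and with qualifications in (iv) and (v).[^1] Section 3.2 shows that neither qualification can simply be dropped. When $\xi_1\le q\le\xi_K$, part (iv) has no exceptions.

[^1]: We also repair evident misprints. The "max" in the printed hypothesis should be "min", as in her Lemma 4. The second half of (ii) should read "$>0$". A numerator $\eta$ is missing in (iii). The last inequality of (iv) should be reversed, as it is in her appendix.

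The intuition is as follows. Neighboring beliefs can differ by a factor of at most $\gamma$, and a nearly optimal rule must almost attain this factor at every step. Only an extreme signal then carries the DM's belief as far as the cutoff for a neighboring state, and no signal carries it to the cutoff after that. This yields the ladder.

Slowing an upward move from an interior state $i$ makes state $i$ more frequent relative to state $i+1$. It also widens the gap in continuation values above $i$ relative to the gap below. The first-order conditions limit the product of these two effects, which gives (iv).

### 3.2 Why the Qualifications Are Needed

The tie in (v) is set aside as nongeneric in Wilson's proof. It occurs with two symmetric signals, $\pi=1/2$ and $N$ even, where $\iota=N/2$. Reflecting an optimal rule then gives another optimal rule and exchanges states $i_0$ and $i_0+1$. So not every optimal rule starts in $i_0$.

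The exception in (iv) is more substantial. With symmetric signals we have $m=1$, and the 2004 statement makes every interior move deterministic.

**Theorem 2:** *Let $N=4$, $K=2$, $\mu_K^H=\mu_1^L=2/3$ and $\pi=1/10$. The hypotheses of Theorem 1 hold and $m=1$, but optimal rules satisfy $\sigma^K_{2,3}\to3/\sqrt{23}\approx0.63$ as $\eta\to0$.*

In this example the DM starts in state 2 and guesses $H$ only in state 4. In his initial state he disregards a high signal more than a third of the time.

## 4 Conclusion

For small $\eta$, the Hellman–Cover bound determines the limiting beliefs, and the first-order conditions turn those beliefs into an exact ladder. The claims about transition probabilities then follow from grouping the gains from moving in two ways, by state and by link. The optimal chain never has to be solved.

## A Appendix

Assume the hypotheses of Theorem 1. Limits are taken along an arbitrary sequence of optimal rules with $\eta\to0$, and assertions about the sequence refer to all sufficiently late terms. This suffices: if a claim of Theorem 1 failed for every choice of $\eta^*,c,C$, the failures would supply such a sequence. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants.

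### A.1 First-Order Conditions and Proof of the Corollary

Call state $j$ *best at* odds $t$ if it maximizes $tv_j^H+v_j^L$.

**Lemma 1:** *In an optimal rule:*

(a) *if $i$ is used and $\sigma^k_{i,j}>0$, then $j$ is best at $\xi_k\ell_i$;*

(b) *if $g_j>0$, then $j$ is best at $q$;*

(c) *each used state $j$ is best at $\ell_j$;*

(d) *a used state $i$ has $d_i=0$ if $\ell_i<1$, and $d_i=1$ if $\ell_i>1$.*

**Proof:** Parts (b) and (d) follow from (3), because $v$ does not depend on $g$ and $x$ does not depend on $d$.

For (a), let $x'$ and $\Pi'$ belong to another rule $(g,\sigma',d)$. Take the inner product of its equation (1) with $v_j$, and of the original equation (2) with $x_i'$. Summing each and subtracting gives

$$
\varepsilon(\Pi'-\Pi)=\sum_{i,j,k}(\sigma'-\sigma)^k_{i,j}\;\mu_kx_i'\cdot v_j .
$$

Let $\sigma'$ shift a small probability from $\sigma^k_{i,j}$ to $\sigma^k_{i,j'}$. Optimality gives $\mu_kx'_i\cdot(v_{j'}-v_j)\le0$, and $x_i'\to x_i$ as the shift tends to zero.

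For (c), equation (1) writes $(1+\varepsilon)x_j$ as a sum of pairs. By (a) and (b), state $j$ is best at the odds of each nonzero term, and hence at the odds of the sum. ■

Let $\alpha$ and $\beta$ be the probabilities of a wrong guess given $H$ and given $L$. The pairs associated with guessing $L$ and guessing $H$ are

$$
z=\sum_i(1-d_i)x_i=\big(\pi\alpha,\,(1-\pi)(1-\beta)\big),\qquad y=\sum_id_ix_i=\big(\pi(1-\alpha),\,(1-\pi)\beta\big).
$$

Let $z^*$ and $y^*$ be their values at

$$
\alpha^*=\frac{r/\sqrt q-r^2}{1-r^2},\qquad \beta^*=\frac{r\sqrt q-r^2}{1-r^2}.
$$

Both numbers lie in $(0,1)$, and they satisfy $\beta^*/(1-\alpha^*)=\ell_1^*$ and $(1-\beta^*)/\alpha^*=\ell_N^*$. Since $\ell_1^*\ell_N^*=q$, the pair $z^*$ has odds $\ell_1^*$ and the pair $y^*$ has odds $\ell_N^*$.

**Lemma 2:** *All $N$ states are used, $(\alpha,\beta)\to(\alpha^*,\beta^*)$, and $\ell_i\to\ell_i^*$. Also $x_1\to z^*$, $x_N\to y^*$, and $x_i\to0$ for $1<i<N$.*

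**Proof:** *The bound.* Fix $i<n$ and let $G_i=\sum_{j>i}g_j$. Summing (1) over $j>i$ and using $p=\sum_hx_h$ gives

$$
\sum_{h\le i<j}\sum_k\sigma^k_{h,j}\,\mu_kx_h+\varepsilon G_i\sum_{h\le i}x_h
=\sum_{h\le i<j}\sum_k\sigma^k_{j,h}\,\mu_kx_j+\varepsilon(1-G_i)\sum_{j>i}x_j . \tag{A1}
$$

Call the common value $F_i$. It is positive, since $G_i$ or $1-G_i$ is. Nonzero terms on the left have odds at most $\xi_K\ell_i$, and those on the right have odds at least $\xi_1\ell_{i+1}$. Therefore

$$
\xi_1\ell_{i+1}\le F_i^H/F_i^L\le\xi_K\ell_i,\qquad\text{so}\qquad \ell_{i+1}\le\gamma\ell_i. \tag{A2}
$$

Thus $\ell_1/\ell_n\ge r^2$. As $z^H\ge\ell_1z^L$ and $y^H\le\ell_ny^L$, we get $\alpha\beta\ge r^2(1-\alpha)(1-\beta)$. Equivalently,

$$
\big(r^2+(1-r^2)\alpha\big)\big(r^2+(1-r^2)\beta\big)\ge r^2 .
$$

By the AM–GM inequality, the error $\pi\alpha+(1-\pi)\beta$ has a unique minimum on this compact subset of $[0,1]^2$. It occurs where the two factors are $r/\sqrt q$ and $r\sqrt q$, that is, at $(\alpha^*,\beta^*)$.

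*Approaching the bound.* Consider the rule that steps up after signal $K$, steps down after signal 1, and otherwise stays put. Modify it so that the steps out of states $1$ and $N$ are taken only with probabilities $s$ and $\lambda s$, and let it guess $H$ only in state $N$. For fixed $s$ the chain is irreducible. So by (1), its terminal distribution given $S$ tends to its stationary distribution as $\eta\to0$.

By detailed balance, the interior states have stationary weight $O(s)$, and the weight of state $N$ relative to state 1 is $(\mu_K^S/\mu_1^S)^{N-1}/\lambda$. Choose $\lambda$ so that this ratio is $(1-\alpha^*)/\alpha^*$ under $H$. Under $L$ it is then $r^2(1-\alpha^*)/\alpha^*=\beta^*/(1-\beta^*)$. Since $s$ can be arbitrarily small, the optimal error tends to the minimum above. Uniqueness of the minimizer gives $(\alpha,\beta)\to(\alpha^*,\beta^*)$.

*Consequences.* We now have $\ell_1\le z^H/z^L\to\ell_1^*$ and $\ell_n\ge y^H/y^L\to\gamma^{N-1}\ell_1^*$. By (A2), this forces $n=N$ and $\ell_i\to\ell_i^*$ for every $i$. Finally,

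$$
\sum_i(1-d_i)x_i^L(\ell_i-\ell_1)=z^H-\ell_1z^L\to0,\qquad \sum_id_ix_i^L(\ell_N-\ell_i)=\ell_Ny^L-y^H\to0 .
$$

All terms are nonnegative. Hence $(1-d_i)x_i\to0$ for $i>1$ and $d_ix_i\to0$ for $i<N$, which gives the limits of the $x_i$. ■

The Corollary follows, since $\Pi=1-\pi\alpha-(1-\pi)\beta$.

### A.2 Proof of Theorem 1 (i), (ii), (v) and (vi)

Let $u_i=\sum_{j>i}\sigma^K_{i,j}$, $w_i=\sum_{j<i}\sigma^1_{i,j}$ and $\Delta_i=v_{i+1}-v_i$.

**Lemma 3:** *For $i<N$,*

$$
u_i\mu_K^Lx_i^L\;\sim\;F_i^L\;\sim\;w_{i+1}\mu_1^Lx_{i+1}^L\qquad\text{and}\qquad\varepsilon=o(F_i^L). \tag{A3}
$$

*In particular, $u_i$ and $w_{i+1}$ are positive, and $u_1,w_N\to0$.*

**Proof:** By (A2) and Lemma 2, the odds of $F_i$ tend to $t_i$. They are a weighted average of the odds $\xi_k\ell_h$ and $\ell_h$, with $h\le i$, of the terms on the left of (A1). Apart from $\xi_K\ell_i$, which tends to $t_i$, all of these have limits strictly below $t_i$. So the terms with $(h,k)=(i,K)$ carry a share of $F_i^L$ that tends to one. The same holds on the right for the terms with $(j,k)=(i+1,1)$.

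The negligible terms include $\varepsilon G_ix_1$ and $\varepsilon(1-G_i)x_N$. Since $x_1$ and $x_N$ have positive limits, $\varepsilon=o(F_i^L)$. Lastly, $x_2,x_{N-1}\to0$ gives $u_1,w_N\to0$. ■

**Lemma 4:** *For $i<N$ we have $\Delta_i=\delta_i(1,-\theta_i)$, with $\delta_i>0$ and $\theta_i\to t_i$. State $j$ is best at $t$ only if $\theta_{j-1}\le t\le\theta_j$, where $\theta_0=0$ and $\theta_N=\infty$.*

**Proof:** Suppose $\Delta_i=0$ along a subsequence. Redirect to $i$ every transition into $i+1$, together with the initial probability of $i+1$. The same $v$ still solves (2), so by (3) the new rules are optimal. They leave a state unused, contradicting Lemma 2.

So the affine function $t\mapsto t\Delta_i^H+\Delta_i^L$ is not identically zero. By Lemma 1(c), it is nonpositive at $\ell_i$ and nonnegative at $\ell_{i+1}>\ell_i$. It therefore has a slope $\delta_i>0$ and a root $\theta_i\in[\ell_i,\ell_{i+1}]$. Comparing $j$ with its two neighbors gives the last assertion of the lemma.

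The $\theta_i$ are nondecreasing in $i$, and $u_i,w_{i+1}>0$. Hence Lemma 1(a) gives $\xi_1\ell_{i+1}\le\theta_i\le\xi_K\ell_i$. Both bounds tend to $t_i$. ■

**Proof of (i), (ii), (v) and (vi):** The odds $\xi_k\ell_i$ tend to $t_{i-1}$ if $k=1$, to $t_i$ if $k=K$, and to a point strictly between them otherwise. By Lemmas 1(a) and 4, the only possible destinations from $i$ are therefore $\{i-1,i\}$ after signal 1, $\{i,i+1\}$ after signal $K$, and $i$ itself after any other signal. Thus $\sigma^K_{i,i+1}=u_i>0$ for $i<N$ and $\sigma^1_{i,i-1}=w_i>0$ for $i>1$. This proves (i) and (ii).

By (4), $t_{i_0-1}<q\le t_{i_0}$, with equality exactly when $\iota$ is an integer. So Lemmas 1(b) and 4 give (v). Part (vi) follows from Lemma 1(d) and $\ell_i\to\gamma^{i-i^*}$. ■

### A.3 Proof of Theorem 1 (iii) and (iv)

On the ladder, (A1) and (2) read

$$
u_i\mu_Kx_i-w_{i+1}\mu_1x_{i+1}=\varepsilon\Big(\sum_{j>i}x_j-G_ip\Big), \tag{A4}
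$$

$$
u_i\mu_K\Delta_i-w_i\mu_1\Delta_{i-1}=\varepsilon(v_i-D_i), \tag{A5}
$$

for $i<N$, where the second term of (A5) is absent if $i=1$. Define the gains from moving up and down out of state $i$ by

$$
A_i=\frac{u_i}{\varepsilon}\,\mu_Kx_i\cdot\Delta_i\quad(i<N),\qquad B_i=-\frac{w_i}{\varepsilon}\,\mu_1x_i\cdot\Delta_{i-1}\quad(i>1).
$$

By Lemma 1(a), the gains are nonnegative. Also $A_i=0$ if $u_i<1$, and $B_i=0$ if $w_i<1$, since staying put is then best as well. In particular, $A_1=B_N=0$.

Group the gains by interior state and by link:

$$
M_i=A_i+B_i,\qquad E_i=A_i+B_{i+1},\qquad\text{so that}\qquad\sum_{i=2}^{N-1}M_i=\sum_{i=1}^{N-1}E_i. \tag{A6}
$$

These sums are governed by two continuous, tent-shaped functions:

$$
\varphi(t)=\begin{cases}(1-\alpha^*)(t-\ell_1^*),&t\le1,\\ \alpha^*(\ell_N^*-t),&t\ge1,\end{cases}
\qquad
\psi(t)=\begin{cases}z^{*L}(t-\ell_1^*),&t\le q,\\ y^{*L}(\ell_N^*-t),&t\ge q.\end{cases}
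$$

Both are positive on $(\ell_1^*,\ell_N^*)$, which contains $t_1,\dots,t_{N-1}$ and $\ell_2^*,\dots,\ell^*_{N-1}$.

**Lemma 5:** *$E_i\sim\delta_i\,\psi(t_i)$ for $i<N$, and $M_i\sim x_i^L\,\varphi(\ell_i^*)$ for $1<i<N$.*

**Proof:** The inner product of (A4) with $\Delta_i$ gives

$$
E_i/\delta_i=\sum_{j>i}x_j^L(\ell_j-\theta_i)-(1-\pi)\,G_i\,(q-\theta_i).
$$

By Lemmas 1(b) and 4, $G_i=1$ if $q>\theta_i$ and $G_i=0$ if $q<\theta_i$. So the right side tends to $y^{*L}(\ell_N^*-t_i)-(1-\pi)\max\{q-t_i,0\}$. This equals $\psi(t_i)$, because $y^*+z^*=p$.

The inner product of (A5) with $x_i$ gives, by Lemma 1(d),

$$
M_i/x_i^L=\ell_iv_i^H+v_i^L-\max\{\ell_i,1\}.
$$

The right side is bounded, so $M_i\to0$. By (A6), every $E_i$ tends to zero, and hence so does every $\Delta_i$. Since $\sum_jg_jv_j=(1-\alpha,1-\beta)$, every $v_i$ tends to $(1-\alpha^*,1-\beta^*)$. The right side therefore tends to $\varphi(\ell_i^*)$. ■

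**Proof of (iv):** Fix an interior state $i$, and suppose $u_i<1$ along a subsequence. Then $A_i=0$, so

$$
0<M_i=B_i\le E_{i-1},\qquad 0<E_i=B_{i+1}\le M_{i+1}.
$$

Here $B_{i+1}>0$ ensures that $i+1<N$. As both downward gains are positive, $w_i=w_{i+1}=1$.

By (A3), $\varepsilon=o(x_i^L)$. By Lemma 5 and $M_i\le E_{i-1}$, we have $x_i^L=O(\delta_{i-1})$. So $\varepsilon=o(\delta_{i-1})$, and the $H$-coordinate of (A5) gives $\delta_{i-1}/\delta_i\sim u_i\mu_K^H/\mu_1^H$. Also $x^L_{i+1}/x^L_i\sim u_i\mu_K^L/\mu_1^L$, by (A3). Put $R(\ell)=\psi(\xi_1\ell)/\varphi(\ell)$. Lemma 5 now yields

$$
1\;\le\;\frac{M_{i+1}}{M_i}\,\frac{E_{i-1}}{E_i}\;\sim\;\frac{u_i^2}{m}\,\frac{R(\ell_i^*)}{R(\ell_{i+1}^*)}. \tag{A7}
$$

This bounds $u_i$ away from zero.

If $m\ge1$, then (A7) also requires $R(\ell_i^*)\ge R(\ell_{i+1}^*)$. On $[\ell_i^*,\ell_{i+1}^*]$ the function $R$ is continuous. Outside the set $\{\ell: q/\xi_1<\ell<1\}$, it is piecewise a positive multiple of

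$$
\frac{\xi_1\ell-\ell_1^*}{\ell-\ell_1^*},\qquad\frac{\xi_1\ell-\ell_1^*}{\ell_N^*-\ell},\qquad\text{or}\qquad\frac{\ell_N^*-\xi_1\ell}{\ell_N^*-\ell}.
$$

Each of these is strictly increasing there, because $0<\xi_1<1$. So $[\ell_i^*,\ell_{i+1}^*]$ must meet that set, which requires $q<\xi_1$, $t_i>q$ and $\ell_i^*<1$. By (4), the last two conditions imply $i_0\le i<i^*$. This proves the claims about upward moves.

For downward moves, exchange $H$ with $L$ and reverse the order of the signals and of the memory states. This inverts $m$ and all odds, and turns downward moves into upward ones. Hence $w_i$ is bounded away from zero. If $m\le1$, then $w_i<1$ requires $q>\xi_K$, $t_{i-1}<q$ and $\ell_i^*>1$, and the last two conditions say that $i^*<i\le i_0$. ■

**Proof of (iii):** By (iv) and (A3), $u_1\asymp x_i^L\asymp w_N$ for every interior $i$. Since $d_1=0$, equation (A5) at $i=1$ gives $u_1\mu_K^H\delta_1=\varepsilon v_1^H$. As $v_1^H\to1-\alpha^*>0$, we get $\delta_1\asymp\varepsilon/u_1$, and so $\varepsilon=o(\delta_1)$. Induction on $i$ in (A5) then gives

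$$
u_i\mu_K^H\delta_i\sim w_i\mu_1^H\delta_{i-1}\qquad(1<i<N), \tag{A8}
$$

so every $\delta_i\asymp\varepsilon/u_1$. By Lemma 5, the two sums in (A6) have orders $u_1$ and $\varepsilon/u_1$. They are equal, so $w_N\asymp u_1\asymp\sqrt\eta$. ■

### A.4 Proof of Theorem 2

Here $q=1/9$, $\xi_1=1/2$, $\xi_K=2$, $r=1/8$ and $m=1$. Thus $r^2<q<r^{-2}$, and

$$
(\ell_1^*,\dots,\ell_4^*)=\Big(\tfrac1{24},\tfrac16,\tfrac23,\tfrac83\Big),\qquad(t_1,t_2,t_3)=\Big(\tfrac1{12},\tfrac13,\tfrac43\Big).
$$

It follows that $\varphi(\ell_3^*)/\varphi(\ell_2^*)=5$, and that $\psi(t_i)/\psi(q)$ equals $\frac35,\frac{21}{23},\frac{12}{23}$ for $i=1,2,3$.

Theorem 1(iv) gives $w_2=w_3=1$. Its proof showed that an interior $u_i<1$ requires $i+1<N$, so $u_3=1$. By (A3) and (A8),

$$
x_3^L\sim\frac{u_2}{2}\,x_2^L,\qquad\delta_2\sim\frac{\delta_1}{2u_2},\qquad\delta_3\sim\frac{\delta_1}{4u_2}.
$$

Lemma 5 therefore gives

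$$
\frac{M_3}{M_2}\sim\frac{5u_2}{2},\qquad\frac{E_2+E_3}{E_1}\sim\frac{45}{46\,u_2}.
$$

Since $A_1=B_4=0$, we have $M_2=E_1+A_2$ and $M_3=E_2+E_3-A_2$. So the first ratio is at most the second, and $\limsup u_2^2\le9/23$. In particular $u_2<1$, so $A_2=0$ and the two ratios are equal. Hence $u_2^2\to9/23$. ■
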